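# RANKING FROM COUNTEREXAMPLES WITH LIES: THE LARGEST GAP BETWEEN POSETS OF FIXED WIDTH WITH THE SAME NUMBER OF LINEAR EXTENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q(P,k)$ be the number of proposals a deterministic learner needs to identify a linear extension of a known poset $P$ from counterexamples, when at most $k$ counterexamples are lies and $k$ is known. A recent census found two posets with the same width and the same number of linear extensions whose values at $k=0$ differ by one. We determine how large such a difference can be for each fixed width $x\ge2$. Among posets with at most $L$ linear extensions, as $L\to\infty$, the largest difference is

$$\left(\tfrac12+o(1)\right)L^{1/(x-1)}$$

once $k\ge\frac12L^{2/(x-1)}$, and no $k$ gives asymptotically more. For $k\le L^{(2-\varepsilon)/(x-1)}$, with $\varepsilon>0$ fixed, it is $\Theta(\log L+\sqrt{k\log L})$. The extremal example is a long chain beside $x-1$ isolated points. At width two we find its exact value for large $k$. All these results concern differences; we do not obtain an unbounded ratio.

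## 1. Introduction

**The game.** In the model of Alon, Moran and Moran [1], a learner proposes rankings until an oracle confirms one of them. Every other proposal is answered with a pair that the oracle claims is in the wrong order. At most $k$ of these claims may be false, and a confirmation is always true. We take the target to be a linear extension of a known poset $P$. Write $e(P)$ for the number of linear extensions and $Q(P,k)$ for the optimal worst-case number of proposals. As in [2], the learner is deterministic and knows $k$, and the confirmed proposal is counted.

Alon, Moran and Moran ask whether $e(P)$ and the width of $P$ determine the complexity up to constant factors. The exact-value form of the question was taken up in [2, Theorem 6.1]. That theorem gives two six-point posets of width two, with eight linear extensions each, whose truthful values are 3 and 4. The census behind it found no difference larger than one.

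**What this paper does.** We find how far that example can be pushed at any fixed width, with or without lies. Width two already shows the effect. Compare a chain of $L-1$ points beside one isolated point with a stack of $\log_2L$ two-point antichains. Both have $L$ linear extensions. For $k\ge L^2/2$ their exact values of $Q-2k$ are:

| $L$ | 8 | 16 | 32 | 64 | 1024 |
|---|---|---|---|---|---|
| chain and point | 5 | 9 | 17 | 33 | 513 |
| stack | 4 | 5 | 6 | 7 | 11 |

The first row is linear in $L$ and the second is logarithmic, although without lies the two posets have the same value.

In general, put

$$\Delta_x(L,k)=\max\{\,Q(P,k)-Q(P',k)\;:\;P,P'\text{ have width }x,\ e(P)=e(P')\le L\,\}.$$

**Theorem 1.1.** *Fix $x\ge2$, write $\Lambda=L^{1/(x-1)}$, and let $L\to\infty$. The following hold uniformly in $k$.*

(i) *For every $k$, $\Delta_x(L,k)\le(\frac12+o(1))\Lambda$. For $k\ge\Lambda^2/2$,*
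$$\Delta_x(L,k)=\left(\tfrac12+o(1)\right)\Lambda.$$

(ii) *For fixed $\varepsilon>0$ and $0\le k\le\Lambda^{2-\varepsilon}$,*
$$\Delta_x(L,k)=\Theta_{x,\varepsilon}\big(\log L+\sqrt{k\log L}\,\big).$$

**Earlier work in other languages.** At width two the game is online prediction with $k$ corrupted labels. For a class of Littlestone dimension $d$, Filmus, Hanneke, Mehalel and Moran [5] show that the optimal deterministic mistake bound is $2k+\Theta(d)+O(\sqrt{kd})$. The upper bound in (ii) is the corresponding weighted-majority estimate [6], and we do not claim it as new. It grows with $k$, so it cannot give the ceiling in (i).

Our adversaries are related to those for balancing games [4, 7] and the carpool problem [3], where an adaptive opponent forces a linear imbalance. Here the imbalance must also be preserved until the lies run out. The use of a directed cycle to make each lie cost many rounds comes from [1], and our reduction to cycles refines the acyclicity test of [2, §2]. We know of no earlier determination of the exponent or the constant in (i).

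**Results.**

- *The lower bound* (Section 4). A chain of $N$ points beside $x-1$ isolated points needs at least $x(k+1)+\lceil N/2\rceil-1$ proposals when $k\ge N^2/2$.
- *Width two* (Section 5). For $x=2$ and such $k$ this bound is exact. No width-two poset with the same number of extensions needs more.
- *Every fixed width* (Section 6). Let $N(P)$ be the largest $N$ for which a width-$x$ poset $P$ contains this configuration as an induced subposet. If $e(P)\le L$ and $k\ge N(P)^2/2$, then
$$Q(P,k)=xk+\tfrac12N(P)+O_x\big(L^{1/x}(\log L)^x\big).$$
So a single extra parameter accounts for every gap of order $L^{1/(x-1)}$ when $k$ is this large.
- *The gap* (Section 7). Easy posets with exactly matching parameters complete the proof of Theorem 1.1.

## 2. Preliminaries

Throughout, $P$ is a finite poset of width $x\ge2$ with $e(P)\le L$. *Extension* means linear extension. We use the standard fact that every extension of an induced subposet is the restriction of an extension of $P$.

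We write $A_x$ for the $x$-point antichain and $P\oplus P'$ for the ordinal sum, in which all of $P$ lies below all of $P'$. The poset $F_{x,N}$ consists of a chain $c_1<\dots<c_N$ and isolated points $z_1,\dots,z_{x-1}$. For $N\ge1$ it has width $x$, and

$$e(F_{x,N})=(N+1)(N+2)\cdots(N+x-1).$$

An *arc* $u\to v$ is the assertion that $u$ precedes $v$. A ranking *violates* the arc if it puts $v$ first. A counterexample is thus an arc violated by the proposal, and it is a lie when the target violates it too.

**Definition 2.1.** In each round of the *cycle game*, the adversary offers a simple directed cycle whose vertices form an antichain of $P$, and the learner picks one of its arcs. Cycles of length two are allowed. The adversary *survives $T$ rounds* if it can ensure that some extension violates at most $k$ of the first $T$ picks, counted with multiplicity.

**Proposition 2.2.** *$Q(P,k)\ge T+1$ if and only if the adversary survives $T$ rounds of the cycle game.*

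*Proof.* Suppose the adversary survives $T$ rounds. Every proposal violates an arc of the cycle on offer. The oracle returns that arc and treats it as the learner's pick. After $T$ answers, some extension is a legal target for the whole transcript, and nothing has been confirmed.

For the converse, call a multiset $H$ of arcs *$t$-safe* if the oracle can answer $t$ further proposals with counterexamples so that some extension violates at most $k$ arcs of $H$ and the new answers together. If $Q(P,k)\ge T+1$, the empty multiset is $T$-safe. Let $H$ be $t$-safe with $t\ge1$, and call an arc $a$ *good* if $H+a$ is $(t-1)$-safe. It suffices to find a cycle of good arcs on an antichain.

Every ranking violates a good arc, so the good arcs contain a cycle. Moreover, if $a$ is good and every extension violating $b$ also violates $a$, then $b$ is good, because the oracle can continue in the same way.

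Take a shortest good cycle, and suppose it contains vertices $u<v$ of $P$. No extension violates $u\to v$, so that arc is good. By minimality it lies on the cycle. Let $w\to u$ be the preceding arc. If $w\ne v$, then $w\to v$ is good and shortens the cycle, a contradiction. If $w=v$, then every extension violates the good arc $w\to u$, so all arcs are good. In that case any incomparable pair gives the required cycle. □

## 3. Three rules for the learner

The rules in this section are standard. Suppose that in some set of $t$ rounds an extension $\sigma$ violates $v$ picks. Its *score* on those rounds is $t-xv$. Scores add over disjoint sets of rounds, so the learner may divide the cycles into classes and run a separate rule on each. By Proposition 2.2,

$$\text{if the learner keeps every total score at most }E,\text{ then }Q(P,k)\le xk+E+1.\tag{1}$$

**Lemma 3.1.** *The learner has rules with the following guarantees, valid at all times and for every extension $\sigma$.*

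(a) *On repetitions of one cycle, the score is at most $x-1$. On a cycle of length two the learner may choose which arc to pick first. The score is then at most $0$ if $\sigma$ violates that arc, and at most $1$ otherwise.*

(b) *On all cycles of length less than $x$ together, the score is at most $x(x-1)\ln L$.*

(c) *Given $T_0\ge\ln L$, on any sequence of at most $T_0$ cycles the score is at most*
$$2x\sqrt{T_0\ln L}-b(\sigma),$$
*where $b(\sigma)$ counts the rounds in which $\sigma$ violates at least two arcs of the offered cycle.*

*Proof.* (a) Pick the arcs in rotation. Every extension violates at least one pick in each full turn, and a turn has at most $x$ rounds. For length two, only an unpaired first pick can leave a positive score.

(b) Give an extension with $v$ violations the weight $(1-1/x)^v\ge e^{-v/(x-1)}$. Some arc is violated by at least a $1/(x-1)$ fraction of the weight; pick it. After $t$ rounds,
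$$e^{-v/(x-1)}\le L\,e^{-t/(x(x-1))},$$
which is the claim.

(c) Let the cycle in round $i$ have length $m_i\le x$, and let $\sigma$ violate $r_i(\sigma)\ge1$ of its arcs. Put
$$y_i(\sigma)=r_i(\sigma)/m_i-\mathbf 1[\sigma\text{ violates the pick}]\in[-1,1].$$
Give $\sigma$ the weight $\exp(\eta\sum_iy_i(\sigma))$, summing over past rounds, where $\eta=\sqrt{(\ln L)/T_0}\le1$.

For each $\sigma$, the next $y_i(\sigma)$ averages to zero over the possible picks. So some pick makes its weighted mean over $\sigma$ nonpositive. With that pick the total weight grows by a factor of at most $1+\eta^2$, since $e^y\le1+y+y^2$ for $|y|\le1$. Hence
$$\sum_iy_i(\sigma)\le(\ln L)/\eta+\eta T_0=2\sqrt{T_0\ln L}.$$
After $t$ rounds we also have $x\sum_iy_i(\sigma)\ge\sum_ir_i(\sigma)-xv\ge t+b(\sigma)-xv$. □

If the adversary survives $T\ge\ln L$ rounds, part (c) gives $T\le xk+2x\sqrt{T\ln L}$. Therefore

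$$Q(P,k)\le xk+O_x\big(\log L+\sqrt{k\log L}\,\big).\tag{2}$$

## 4. The lower bound: isolated points beside a long chain

The *threshold game* has positions $g\in\{0,\dots,N\}$. In each round the adversary names $j\in\{1,\dots,N\}$, and the learner asserts either "$g\ge j$" or "$g<j$". The adversary *survives $S$ rounds* if it can ensure that at most $k$ of the first $S$ assertions are false at some one position.

Let $h(g)$ be the number of assertions so far that are true at $g$, minus the number that are false there. Surviving $2k+E$ rounds means finishing them with $h(g)\ge E$ for some $g$.

**Lemma 4.1.** *Suppose the adversary survives $2k+E$ rounds of the threshold game, and $P$ contains $F_{x,N}$ as an induced subposet. Then $Q(P,k)\ge x(k+1)+E-1$.*

*Proof.* It is enough to play on $F_{x,N}$. When the threshold strategy names $j$, offer
$$c_j\to z_1\to z_2\to\dots\to z_{x-1}\to c_j.$$
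Read a pick of $c_j\to z_1$ as "$g\ge j$" and a pick of $z_{x-1}\to c_j$ as "$g<j$". A pick of an *inner* arc $z_i\to z_{i+1}$ leaves the threshold game unchanged. If the threshold game has already lasted $2k+E$ rounds, name any $j$.

Stop after $(x-2)(k+1)+2k+E$ rounds. Suppose first that some inner arc $z_i\to z_{i+1}$ was picked at most $k$ times. The extension
$$z_{i+1},\dots,z_{x-1},\,c_1,\dots,c_N,\,z_1,\dots,z_i$$
violates no other offered arc, so the adversary has survived.

Otherwise at most $2k+E$ assertions were made, and at most $k$ of them are false at some position $g$. Insert the block $z_1,\dots,z_{x-1}$ after the first $g$ chain points. This extension violates exactly those false assertions. Proposition 2.2 finishes the proof. □

A lead at a single position need not last, because the learner can keep making assertions that are false there. A combined lead at two positions does last.

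**Lemma 4.2.** *Suppose that within the first $2k+E$ rounds two distinct positions satisfy $h(g)+h(g')\ge2(E-1)$. Then the adversary can continue so as to survive $2k+E$ rounds.*

*Proof.* Say $g<g'$, and name $j=g'$ from then on. Each further assertion is true at exactly one of the two positions, so $h(g)+h(g')$ stays fixed. At the end, the numbers of false assertions at the two positions sum to
$$2k+E-\tfrac12\big(h(g)+h(g')\big)\le2k+1.$$
One of them is at most $k$. □

Taking $N=E=1$ recovers the Condorcet bound of [1]: every poset of width $x$ satisfies

$$Q(P,k)\ge x(k+1).\tag{3}$$

**Theorem 4.3.** *If $P$ contains $F_{x,N}$ as an induced subposet and $k\ge N^2/2$, then*
$$Q(P,k)\ge x(k+1)+\lceil N/2\rceil-1.$$

*Proof.* Put $a=\lceil N/2\rceil-1$, so that $2a+1\le N$. By Lemma 4.1 it suffices to survive $2k+a+1$ rounds of the threshold game. For $a=0$, Lemma 4.2 applies at the start. Assume $a\ge1$.

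The adversary keeps a pointer, initially at $a+1$, and always names its current value $j$. After "$g\ge j$" the pointer moves up by one, and after "$g<j$" it moves down by one. Thus a step from $j$ to $j+1$ asserts $g\ge j$, and a step from $j+1$ to $j$ asserts $g\le j$.

Pair off opposite steps across each edge $\{j,j+1\}$. Each pair adds $2$ to $h(j)$ and $0$ to $h$ at every other position. The unpaired steps form the direct path from $a+1$ to the pointer.

If the pointer reaches $2a+1$, the $a$ unpaired assertions are all true at positions $2a$ and $2a+1$. If it reaches $1$, they are all true at positions $0$ and $1$. In either case two positions have $h\ge a$, and the adversary switches to Lemma 4.2.

Otherwise the pointer stays in $[2,2a]$ for all $2k+a+1$ steps, which forces $a\ge2$. At most $a-1$ steps are unpaired. The other steps number at least $2k+2$ and cross only $2a-2$ edges. So some position has
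$$h(g)\ge\frac{2k+2}{2a-2}-(a-1)\ge a+1,$$
because $k\ge N^2/2\ge2a^2$. Again the adversary has survived. □

With fewer lies the pointer may have too little time to build a lead. The adversary then uses exponential weights.

**Theorem 4.4.** *Suppose $P$ contains $F_{x,N}$ as an induced subposet. Let $0<\eta\le1$, and let $E$ be an integer with*
$$1\le E\le\min\Big\{\frac{\eta k}{3},\ \frac1{2\eta}\ln\frac{\eta N}{12}\Big\}.$$
*Then $Q(P,k)\ge x(k+1)+E-1$.*

*Proof.* We show how to survive $2k+E$ rounds of the threshold game. Put $w(g)=e^{\eta h(g)}$ and $W=\sum_gw(g)$. Call $g$ *heavy* if $w(g)>\eta W/5$. No position is heavy at the start, since $\eta N>12$.

Suppose no position is heavy. As $j$ runs from $0$ to $N+1$, the difference $\sum_{g<j}w(g)-\sum_{g\ge j}w(g)$ rises from $-W$ to $W$ in steps of at most $2\eta W/5$. So its absolute value is at most $\eta W/5$ for some $j\in\{1,\dots,N\}$. Name that $j$. Either assertion multiplies $W$ by at least
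$$\cosh\eta-\tfrac\eta5\sinh\eta\ \ge\ 1+\tfrac{\eta^2}4\ \ge\ e^{\eta^2/5}.$$
If this goes on for all $2k+E$ rounds, some position ends with $h(g)\ge2\eta k/5\ge E$, as required.

Otherwise consider the first time a position $g$ is heavy. In the last round its weight grew by a factor of at most $e$, and $W$ did not decrease. Hence $w(g)\le eW/5<0.55\,W$. Since $W\ge N+1$, we have $w(g)\ge\eta N/5$, and some other position has $w(g')\ge0.45\,W/N\ge0.45$. So
$$h(g)+h(g')\ge\frac1\eta\ln\frac{\eta N}{12}\ge2E,$$
and Lemma 4.2 applies. Lemma 4.1 completes the proof. □

## 5. Width two: exact values

**Theorem 5.1.** *Every poset of width two with exactly $L$ extensions satisfies*
$$Q(P,k)\le2k+\lfloor L/2\rfloor+1.$$
*Equality holds for $F_{2,L-1}$ when $k\ge(L-1)^2/2$. The ordinal sum of $t\ge1$ copies of $A_2$ has $2^t$ extensions and value $2k+t+1$ for every $k$.*

*Proof.* Join two extensions when they differ by one adjacent transposition. This graph is connected and has $L$ vertices. A centre $\sigma_0$ of a spanning tree therefore disagrees with every extension on at most $\lfloor L/2\rfloor$ pairs.

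All offered cycles have length two. On each incomparable pair use Lemma 3.1(a), starting with the arc that $\sigma_0$ violates. The score of $\sigma$ is then at most the number of pairs on which it disagrees with $\sigma_0$. Now (1) gives the upper bound. Theorem 4.3 gives the case of equality, since $\lceil(L-1)/2\rceil=\lfloor L/2\rfloor$.

The ordinal sum has $t$ incomparable pairs, so the same rule keeps every score at most $t$. The adversary survives $2k+t$ rounds by offering $t-1$ of the pairs once each and the last pair $2k+1$ times. □

## 6. Every fixed width: the construction is asymptotically optimal

Recall that $N(P)$ is the largest $N$ such that $P$ contains $F_{x,N}$ as an induced subposet. Since $N^{x-1}\le e(F_{x,N})$,

$$1\le N(P)\le L^{1/(x-1)}.\tag{4}$$

**Theorem 6.1.** *For fixed $x\ge2$, every poset $P$ of width $x$ with $e(P)\le L$, and every $k$,*
$$Q(P,k)\le xk+\tfrac12N(P)+O_x\big(L^{1/x}(\log L)^x\big).$$
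*If $k\ge N(P)^2/2$, then also $Q(P,k)\ge xk+\frac12N(P)$.*

The lower bound is Theorem 4.3. For the upper bound, Lemma 3.1(b) handles the short cycles, and the remaining cycles lie on maximum antichains. We first show that, with few exceptions, those antichains share $x-1$ points.

**Lemma 6.2.** *There are a chain $K$ and a set $Z$ of $x-1$ points outside $K$ such that all but $O_x(L^{1/x}(\log L)^x)$ maximum antichains have the form $Z\cup\{c\}$ with $c\in K$.*

*Proof.* Let $K$ be a longest chain and put $Y=P\setminus K$. Partitioning $P$ by height gives $|K|$ antichains, each of which can be ordered freely. Since $s!\ge2^{s-1}$, we get $|Y|\le\log_2L$. Removing a longest chain in this way is familiar from sorting under partial information [8].

For $y\in Y$, let $\alpha(y)$ count the points of $K$ below $y$, and let $\beta(y)$ count those not above $y$. Then $\rho(y)=\beta(y)-\alpha(y)$ points of $K$ are incomparable with $y$. We claim that every $x$-point set $S\subseteq Y$ satisfies

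$$\prod_{y\in S}(\rho(y)+1)\le x!\,L.\tag{5}$$

The left side counts integer assignments $g$ on $S$ with $\alpha(y)\le g(y)\le\beta(y)$. If $y<y'$ but $g(y)>g(y')$, exchange the two values. The new assignment is still allowed, because
$$\alpha(y)\le\alpha(y')\le g(y')<g(y)\le\beta(y)\le\beta(y').$$
Each exchange increases $\sum_yr(y)g(y)$, where $r$ is the rank in a fixed extension of $P$. So the process ends in an order-preserving assignment. Exchanges preserve the multiset of values, so at most $x!$ assignments lead to the same result.

An order-preserving assignment defines an extension of $K\cup S$: place $y$ after exactly $g(y)$ chain points, and break ties by $r$. Different assignments give different extensions, each a restriction of an extension of $P$. This proves (5).

A maximum antichain has at most one point in $K$, so $|Y|\ge x-1$. Let $Z$ consist of $x-1$ points of $Y$ with the largest values of $\rho$. By (5), every $y\in Y\setminus Z$ has $\rho(y)\le(x!L)^{1/x}$. A maximum antichain not of the stated form either lies in $Y$, or consists of one point of $K$ and $x-1$ points of $Y$ that are not all in $Z$. There are at most $|Y|^x+|Y|^{x-1}(x!L)^{1/x}$ of these. □

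Treating the cycles on the sets $Z\cup\{c\}$ one at a time would now give the correct exponent. To obtain the constant $\frac12$, the learner must coordinate all $(x-1)!$ orders in which a cycle can pass through $Z$.

**Lemma 6.3.** *Let $c_1<\dots<c_N$ be a chain, and suppose that each $Z\cup\{c_j\}$ is an antichain of size $x$. On the cycles with these vertex sets, the learner can keep every score at most*
$$\tfrac12N+O_x\big(\sqrt{N\log L}+\log L\big).$$

*Proof.* Each such cycle is
$$C(\pi,j):\quad c_j\to\pi_1\to\dots\to\pi_{x-1}\to c_j$$
for some ordering $\pi$ of $Z$. Its *end arcs* are the *up* arc $c_j\to\pi_1$ and the *down* arc $\pi_{x-1}\to c_j$. The other $x-2$ arcs are *inner*, and they do not depend on $j$.

*A rule for one ordering.* Fix $\pi$ and integers $D\ge0$ and $0\le m\le N$. The rule $R(D,m)$ acts on the rounds that use $\pi$. Its first $D$ rounds are *end rounds*. After those it repeats a period of $x$ rounds: two end rounds, followed by one pick of each inner arc. In the end rounds with a given index $j$ it alternates between the two end arcs, starting with down if $j\le m$ and with up if $j>m$.

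Suppose an extension $\sigma$ does not order $Z$ as $\pi$. Then it violates an inner arc, and hence a pick in every full period. So

$$\text{its score is at most }D+x.\tag{6}$$

Suppose instead that $\sigma$ orders $Z$ as $\pi$. With positions taken in $\sigma$, put
$$u=\#\{j\le m:\text{all of }Z\text{ precedes }c_j\}+\#\{j>m:\text{all of }Z\text{ follows }c_j\}.$$
At least one of the two terms is zero, so $u\le\max\{m,N-m\}$. Also $u=0$ if $m\ge1$ and $c_m$ lies between two points of $Z$.

At every index, $\sigma$ violates at least one of the two end arcs. It satisfies the starting arc at exactly $u$ indices. So if $\sigma$ has $v$ violations, the number $p$ of end rounds is at most $2v+u$. The number of other rounds is at most $\frac{x-2}2(p-D)_+$, where $y_+=\max\{y,0\}$. Adding the two counts shows that

$$\text{its score is at most }u+\tfrac{x-2}2(u-D)_+.\tag{7}$$

*Choosing the parameters.* Play the first $T_0=x!\,N+\lceil\ln L\rceil$ rounds by Lemma 3.1(c). The required bound holds throughout this opening. Some ordering $\pi^*$ is used in at least $xN$ of its rounds. Let $m^*$ be a median of the indices $j$ in those rounds. Then at least $xN/2$ of them have $j\le m^*$, and at least $xN/2$ have $j\ge m^*$.

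After the opening, use $R(\lceil N/2\rceil,\lfloor N/2\rfloor)$ for $\pi^*$, and a separate copy of $R(0,m^*)$ for every other ordering.

*The total score.* Let $\sigma$ order $Z$ as $\pi$. By (6) and (7), the rule for $\pi^*$ contributes at most $\lceil N/2\rceil+x$, whether or not $\pi=\pi^*$. By (6), each ordering other than $\pi$ and $\pi^*$ contributes at most $x$.

It remains to treat the rule for $\pi$ when $\pi\ne\pi^*$. By (7) it contributes at most $xu/2$. This is zero if $c_{m^*}$ lies between two points of $Z$ in $\sigma$. Otherwise it is at most $xN/2$, and all of $Z$ lies on one side of $c_{m^*}$.

If $Z$ precedes $c_{m^*}$, then $\sigma$ violates the up arc of $C(\pi^*,j)$ for every $j\ge m^*$. If $Z$ follows $c_{m^*}$, it violates the down arc for every $j\le m^*$. It also violates an inner arc of each of these cycles, since $\pi\ne\pi^*$. Hence $b(\sigma)\ge xN/2$ in the opening, and the term $-b(\sigma)$ in Lemma 3.1(c) cancels the contribution of $\pi$.

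In all cases the total score is at most $2x\sqrt{T_0\ln L}+\lceil N/2\rceil+x!$. □

*Proof of Theorem 6.1.* Take $K$ and $Z$ from Lemma 6.2, and divide the cycles into three classes.

Cycles shorter than $x$ contribute $O_x(\log L)$ to each score, by Lemma 3.1(b).

Each exceptional maximum antichain carries $(x-1)!$ cycles of length $x$. By Lemma 3.1(a), all these cycles together contribute $O_x(L^{1/x}(\log L)^x)$.

The remaining cycles, if any, are those of Lemma 6.3. Their vertices induce a copy of $F_{x,N}$, so $N\le N(P)$. By (4), $\sqrt N\le L^{1/(2x-2)}\le L^{1/x}$, so the error term of Lemma 6.3 is absorbed.

Add the three bounds and apply (1). □

## 7. The largest gap

*Proof of Theorem 1.1.* The upper bound in (i) follows from Theorem 6.1 with (3) and (4). The upper bound in (ii) follows from (2) and (3).

*A matching easy poset.* We choose $N\le\Lambda$ with $N=(1-o(1))\Lambda$, and a poset $P'$ of width $x$, such that

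$$e(P')=e(F_{x,N})\le L,\qquad Q(P',k)\le xk+O_x(\log L)\quad\text{for all }k.\tag{8}$$

For $x\ge3$, take the largest $N$ for which $x!$ divides $N+1$ and $N+x-1\le\Lambda$. Put
$$P'=A_x\oplus F_{2,m},\qquad m=e(F_{x,N})/x!-1.$$
Then $e(P')=e(F_{x,N})\le\Lambda^{x-1}=L$. The only maximum antichain of $P'$ is $A_x$, so Lemma 3.1(a) and (b) give (8).

For $x=2$, let $N+1=2^a3^b$ be the largest integer of this form not exceeding $L$. Since $\log_23$ is irrational, $N=(1-o(1))L$. Let $P'$ be the ordinal sum of $a$ copies of $A_2$ and $b$ copies of $F_{2,2}$. It has $N+1$ extensions and $a+2b=O(\log L)$ incomparable pairs, so Lemma 3.1(a) gives (8).

*Many lies.* If $k\ge\Lambda^2/2$, Theorem 4.3 and (8) give
$$Q(F_{x,N},k)-Q(P',k)\ge\tfrac12N-O_x(\log L).$$
This proves (i).

*A logarithmic gap for every $k$.* Let $t$ be the largest integer with $x!\,3^t\le L$. Compare
$$P_1=A_x\oplus F_{2,3^t-1},\qquad P_2=A_x\oplus\underbrace{F_{2,2}\oplus\dots\oplus F_{2,2}}_{t}.$$
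Both have width $x$ and $x!\,3^t$ extensions.

On $P_1$, the adversary first bisects the possible positions of the isolated point in the second summand. This lasts $\lfloor t\log_23\rfloor$ rounds and leaves a position that violates no pick. The adversary then plays the strategy behind (3) on $A_x$. Thus $Q(P_1,k)\ge x(k+1)+\lfloor t\log_23\rfloor$.

On $P_2$, the learner uses Lemma 3.1(a) on each cycle. In each copy of $F_{2,2}$ it starts with the arcs violated by the extension $c_1,z_1,c_2$. Every extension disagrees with that one on at most one pair, so each copy contributes at most $1$. The cycles inside $A_x$ contribute $O_x(1)$. Thus $Q(P_2,k)\le xk+t+O_x(1)$, and

$$\Delta_x(L,k)=\Omega_x(\log L)\quad\text{for every }k.\tag{9}$$

This proves (ii) for $k<\ln L$.

*The intermediate range.* Let $\ln L\le k\le\Lambda^{2-\varepsilon}$, and put $\eta=\sqrt{(\ln L)/k}\le1$. For large $L$ we have $\eta N/12\ge\Lambda^{\varepsilon/2}$. So Theorem 4.4 applies to $F_{x,N}$ with $E=\Omega_{x,\varepsilon}(\sqrt{k\log L})$. By (8),
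$$\Delta_x(L,k)+O_x(\log L)\ge\Omega_{x,\varepsilon}\big(\sqrt{k\log L}\,\big).$$
By (9), the left side is $O_x(\Delta_x(L,k))$. Together with (9), this proves (ii). □

## 8. What the proofs rest on

The proofs use no computer search and none of the computed values in [2]. They have not been machine-checked. The lower bounds on $Q$ also hold for a learner that does not know $k$. The upper bounds, and hence the gap statements, are proved for known $k$, since Proposition 2.2 uses it. The implied constants depend on the width.

## 9. The frontier

**Question 9.1.** Is $Q(F_{x,N},k)=x(k+1)+\lceil N/2\rceil-1$ for all $x$ and $N$ once $k$ is large enough?

Theorem 5.1 says yes for $x=2$. For larger fixed $x$, Theorem 6.1 leaves an error of $o(N)$.

**Question 9.2.** For fixed $x$, how does $\Delta_x(L,k)/\Lambda$ behave when $k/\Lambda^2$ tends to a small positive constant?

The question of [1] about constant factors is not settled here. At fixed width, (2), (3) and the $\Omega(\log e(P))$ lower bound of [1] keep the ratio of the two values bounded. Our largest gaps occur when both values have order at least $\Lambda^2$, so their ratio tends to one. An unbounded ratio would require growing width.

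## References

[1] N. Alon, S. Moran and S. Moran, *Sorting from Counterexamples*, arXiv:2608.21579 (2026). Introduces the game, the Condorcet lower bound and the question about starting posets.

[2] Korea Superintelligence Labs, *Ranking from counterexamples: the exact query complexity for at most seven items, and the failure of the sorting pattern at seven*, preprint. Its Theorem 6.1 is the example extended here, and its Remark 7.2 sets the convention for known $k$.

[3] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman and O. Waarts, *Fairness in scheduling*, J. Algorithms **29** (1998), 306–357. Cited for related adversaries; no result from it is used.

[4] I. Bárány, *On a class of balancing games*, J. Combin. Theory Ser. A **26** (1979), 115–126. Cited for the same reason.

[5] Y. Filmus, S. Hanneke, I. Mehalel and S. Moran, *Optimal Prediction Using Expert Advice and Randomized Littlestone Dimension*, COLT 2023; arXiv:2302.13849. Its Section 2.2 states the deterministic mistake bound quoted in Section 1.

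[6] N. Littlestone and M. K. Warmuth, *The weighted majority algorithm*, Inform. and Comput. **108** (1994), 212–261. The method behind Lemma 3.1(b) and (c).

[7] J. Spencer, *Balancing games*, J. Combin. Theory Ser. B **23** (1977), 68–74. An earlier use of exponential potentials in games of this kind.

[8] J. Cardinal, S. Fiorini, G. Joret, R. M. Jungers and J. I. Munro, *Sorting under partial information (without the ellipsoid algorithm)*, Combinatorica **33** (2013), 655–697. Cited for the longest-chain device in Lemma 6.2.
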